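# A Cube-Root Law for Proximal Point Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Viano, Kamoutsi, Neu, Krawczuk and Cevher proved an $O(1/K)$ rate for exact proximal point imitation learning and asked whether their updates can be accelerated. We determine, up to absolute constants, how much acceleration is possible. Let $L=\log|\mathcal A|/(1-\gamma)$, and let $\tau=(1/\eta+(1-\gamma)/\alpha)^{-1}$ combine their two step sizes. For bounded costs and $12\log K\le L\le K$, the optimal error after $K$ proximal calls is of order
$$\min\Big\{\sqrt{\frac LK},\ \frac{L}{\tau^{1/3}K},\ \frac{L}{\tau K}\Big\}.$$
The original method is therefore optimal for $\tau\ge1$. For small steps, its factor $1/\tau$ can be replaced by the cube root, and by nothing smaller until the mirror descent rate takes over. The lower bound allows randomization, arbitrary center policies, adaptive step sizes and side information. The matching algorithm applies to every linear MDP with known transitions and needs no triangle scaling property.

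## 1 Introduction

This paper studies imitation learning (IL) algorithms that repeat the following loop.

1. The learner selects a center policy and step sizes.
2. A critic solves the IL problem with an entropic penalty for leaving that center.
3. The learner uses all answers received so far to select the next center.

Proximal Point Imitation Learning (P²IL) [1] is the basic example: each answer becomes the next center. Its authors measure an algorithm by its demonstrations, its interactions and its computation. We study the third resource, counted in calls to the critic.

With an exact critic, P²IL has error $O(1/(\tau K))$ after $K$ calls of step size $\tau$. In Euclidean geometry, momentum improves this to $O(1/(\tau K^2))$ [3]. The Bregman extensions of that result need a scaling property which relative entropy lacks, and [1, Appendix B] asks whether acceleration is possible without it. The dependence on $\tau$ matters here as much as the dependence on $K$. The bias bounds for empirical logistic Bellman objectives are proportional to the step size [2], [1, Theorem 5], so they call for small steps.

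**Our contributions:** We answer the question with matching bounds.

- Theorem 1 shows that no method using these calls beats the rate in the abstract. Its dependence on $K$, $\tau$, the horizon and the number of actions is sharp, with no logarithmic loss. A variant holds when the cost class is known and only the dynamics are hidden.
- Theorem 2 gives an algorithm with error $O(L/(\tau^{1/3}K))$.

For example, take steps proportional to the target accuracy $\varepsilon$, and let $L$ exceed a sufficiently large multiple of $\log(1/\varepsilon)$. Then P²IL needs order $L\varepsilon^{-2}$ calls, while the optimal number is of order $L\varepsilon^{-4/3}$.

**Related Literature.** Accelerated Bregman methods were obtained under triangle or quadrangle scaling in [4, 5, 6]. Carmon et al. [9] accelerate on the simplex using a different subproblem, in which the objective is composed with a contraction. Work on the statistical resources of IL in linear MDPs, such as [16], concerns a different question.

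On the negative side, Dragomir et al. [7] rule out acceleration of Bregman gradient methods for an adversarially chosen divergence. The closest result to ours is by Aguirre and Ostrovskii [8]. They prove an $\Omega(1/K)$ bound, tight up to a logarithm, for deterministic gradient methods on functions that are smooth relative to entropy. Their result suggests a $1/K$ barrier for proximal calls as well. However, their class has no Lipschitz constraint, so its minimax error is linear in the smoothness constant, the analogue of $1/\tau$. Bounded costs break this homogeneity. To our knowledge, neither the upper nor the lower bound of the resulting cube-root regime was known, even on the simplex.

We borrow several techniques. Hiding affine pieces behind decreasing offsets goes back to Nemirovski and Yudin [10]; see [11] for lower bounds with Euclidean proximal oracles. Our inner loop modifies the estimate sequences of [3, 4]. Restarting from one sequence while reporting another follows gradient sliding [14, 9]. The combination of stopped advantage sums with trajectory Hellinger distance is adapted from Foster, Block and Misra [12].

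## 2 Background

### 2.1 Markov Decision Processes

Consider a finite MDP $(\mathcal S,\mathcal A,P,\nu_0,\gamma)$ with $|\mathcal A|\ge2$ and $\gamma\in[1/2,1)$. As in [1], it is *linear*: $P=\Phi\mathbf M$, where $\Phi$ has $m$ columns and the rows of both matrices are probability vectors. We write
$$L=\frac{\log|\mathcal A|}{1-\gamma}.$$

Let $\mu_\pi$ be the normalized occupancy measure of a policy $\pi$, and let $\mathfrak F$ be the polytope of these measures. Each $x\in\mathfrak F$ is generated by the Markov policy $\pi_x(a|s)\propto x(s,a)$, which we take to be uniform at unvisited states. We call $x$ *interior* if $\pi_x>0$, and write $x_{\rm unif}$ for the measure of the uniform policy. The relative entropy is denoted by $D$, and
$$H(x\|y)=\sum_{s,a}x(s,a)\log\frac{\pi_x(a|s)}{\pi_y(a|s)},\qquad \mathcal H(x\|y)=\frac{H(x\|y)}{1-\gamma}.$$

### 2.2 Imitation Learning

The cost class is $\mathcal C=\{c_w=\Phi w:w\in\mathcal W\}$, where $\mathcal W\subseteq[0,1]^m$ is convex and compact. Given an expert with occupancy measure $\mu_E$, the learner minimizes the $\mathcal C$-distance
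$$f(x)=\max_{w\in\mathcal W}\langle c_w,x-\mu_E\rangle .$$
Its minimum over $\mathfrak F$ is $\zeta^\star\le0$, and the *error* of $x$ is $f(x)-\zeta^\star$. Since costs lie in $[0,1]$, $f$ is $1$-Lipschitz for the total variation distance $\mathrm{TV}(x,y)=\frac12\|x-y\|_1$.

## 3 An Oracle Viewpoint

A *proximal call* specifies an interior center $y$ and step sizes $\eta,\alpha>0$. The oracle returns a saddle point $(p,w)$ of
$$\min_{x\in\mathfrak F}\max_{w\in\mathcal W}\ \langle c_w,x-\mu_E\rangle+\Omega(x\|y),\qquad
\Omega(x\|y)=\frac{D(\Phi^\top x\|\Phi^\top y)}\eta+\frac{H(x\|y)}\alpha. \tag{1}$$
This is the update of [1] without optimization or estimation error. By [1, Proposition 2], it is computed by maximizing over $(w,\theta)\in\mathcal W\times\mathbb R^m$ the logistic objective
$$\mathcal G(w,\theta)=-\frac1\eta\log\sum_i(\Phi^\top y)_i\,e^{-\eta(w+\gamma\mathbf MV_\theta-\theta)_i}+(1-\gamma)\langle\nu_0,V_\theta\rangle-\langle\Phi^\top\mu_E,w\rangle .$$
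Here $V_\theta(s)=-\frac1\alpha\log\sum_a\pi_y(a|s)e^{-\alpha(\Phi\theta)(s,a)}$, and the updated policy is $\pi_p\propto\pi_ye^{-\alpha\Phi\theta}$.

The *effective step* of the call is
$$t=\Big(\frac1\eta+\frac{1-\gamma}\alpha\Big)^{-1}.$$
Steps must be limited, because a single call solves the whole problem as $t\to\infty$. We limit only their average.

**Definition 1.** A *$(K,\tau)$-method* knows the MDP and $\Phi$, and accesses $\mathcal W$ and the expert through proximal calls. It makes at most $K$ adaptive, possibly randomized calls whose effective steps sum to at most $K\tau$. It then outputs any policy, whose occupancy measure is denoted by $\hat x$. Its other computations are unrestricted. A method *with $B$ bits of advice* also receives an arbitrary $B$-bit function of the instance and of its random seed.

Advice can encode demonstrations, the outcomes of adaptive rollouts, or finite-precision values of $f$.

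It is convenient to work with whole trajectories. Draw $T$ independently with $\Pr(T=i)=(1-\gamma)\gamma^i$, and let $\mathbb P_\pi$ be the law of $(s_0,a_0,\dots,s_T,a_T)$. The last pair has law $\mu_\pi$. Put $\mathbb P_x=\mathbb P_{\pi_x}$, and let $d(x,y)=\|\sqrt{\mathbb P_x}-\sqrt{\mathbb P_y}\|_2$ be the Hellinger distance. The following facts are standard; see [13, 2] and Appendix A.

**Proposition 1.** *Let $y$ be interior and $x\in\mathfrak F$.*

*(a) The function $\mathcal H(\cdot\|y)$ is convex, and $\mathcal H(x\|x_{\rm unif})\le L$.*

*(b) Each of $d(x,y)^2$, $2\,\mathrm{TV}(x,y)^2$ and $D(\Phi^\top x\|\Phi^\top y)$ is at most $\mathcal H(x\|y)$. In particular, $\Omega\le\mathcal H/t$.*

*(c) Every history-dependent policy satisfies $\mathcal H(\mu_\pi\|y)\le D(\mathbb P_\pi\|\mathbb P_y)$.*

*(d) For $\beta>0$ and any vector $g$, the minimizer $v$ of $\psi=\langle g,\cdot\rangle+\beta\mathcal H(\cdot\|y)$ over $\mathfrak F$ is interior, and $\psi(x)=\psi(v)+\beta\mathcal H(x\|v)$.*

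## 4 Optimal Proximal Point Imitation Learning

An accelerated method obtains a cost at one policy $y$ and uses it to update a different policy $v$. Triangle scaling would make the progress at $y$ pay for the update at $v$. Our substitute says that, for bounded costs, the shortfall is controlled by the Hellinger distance between the two policies.

**Proposition 2.** *For every interior $y$ and every $c\in[0,1]^{\mathcal S\times\mathcal A}$, there is a number $\sigma=\sigma_c(y)\ge0$ with the following properties.*

*(a) For each $|\lambda|\le1/2$, some $x\in\mathfrak F$ satisfies $\langle c,x-y\rangle=\lambda\sigma^2$ and $\mathcal H(x\|y)\le\lambda^2\sigma^2$.*

*(b) For all $u,v\in\mathfrak F$,*
$$|\langle c,u-v\rangle|\le d(u,v)\big(4\sigma+6d(v,y)+3d(u,v)\big).$$

The proof is in Appendix A. The constants do not depend on the horizon.

### 4.1 The Accelerated Method

Algorithm 1 uses momentum in epochs of about $\tau^{-2/3}$ calls. Within an epoch, both sequences are pulled toward an anchor $z$. This pull pays for the Hellinger terms in Proposition 2. We have not optimized the numerical constants.

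> **Algorithm 1: Accelerated P²IL**
>
> **Input:** $K$ and $\tau$. Set $n=\lfloor\tau^{-2/3}\rfloor$, $a_k=\tau k/512$, $A_k=\sum_{j\le k}a_j$ and $\rho_k=10^4\tau(n-k)$.
>
> Initialize $z=x_{\rm unif}$. Repeat for $\lfloor K/n\rfloor$ epochs:
>
> 1. Set $x_0=v_0=z$ and $R=\mathcal H(\cdot\|z)$.
> 2. For $k=1,\dots,n$:
>    - *Center:* $y_k=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k$.
>    - *Critic:* call (1) at $y_k$ with $\eta=\tau$ and $\alpha=(1-\gamma)\tau$. Receive $(p_k,w_k)$ and set $c_k=\Phi w_k$.
>    - *Correction:* $x_k\in\arg\min_{x\in\mathfrak F}\ \mathrm{TV}(x,p_k)+\rho_kR(x)$.
>    - *Momentum:* $v_k=\arg\min_{x\in\mathfrak F}\ \sum_{j\le k}a_j\langle c_j,x\rangle+(1+2\rho_0A_{k+1})R(x)$.
> 3. Record $x_n$ and set $z=v_n$.
>
> **Output:** the average $\hat x$ of the recorded points.

The correction and momentum steps are convex programs. They use the transitions, but no further information about $\mathcal W$ or the expert.

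### 4.2 Theoretical Analysis

Define
$$\mathcal R(K,\tau)=\min\Big\{\sqrt{\frac LK},\ \frac{L}{\tau^{1/3}K},\ \frac L{\tau K}\Big\}.$$
Our main result is the following lower bound.

**Theorem 1.** *Let $K\ge2$, $12\log K\le L\le K$, $\tau>0$ and $B\ge0$. There is a deterministic linear MDP with $\log m=O(L+\log(B+1))$ that has the following property. For every $(K,\tau)$-method with $B$ bits of advice, there are a polytope $\mathcal W$ with at most $5K$ vertices, a deterministic expert and an exact oracle such that, with probability at least $0.99$,*
$$f(\hat x)\ge10^{-5}\,\mathcal R(K,\tau).$$

The condition $L\ge12\log K$ asks for polynomially many action sequences within the effective horizon. Two actions suffice once $1/(1-\gamma)\ge18\log K$.

The exponent $1/3$ arises as follows. Each cost in the construction tests whether the learner has correlation $\kappa$ with hidden signs on a set of states. The set shrinks by a factor $1-\kappa^2$ from one test to the next. Consecutive unsolved tests are thus separated by $\kappa^3$ times the mass that the learner places on the set. One call produces correlation of order $\tau$ times *the same mass*. If $\kappa^3\approx\tau$, later tests stay hidden wherever the center is placed.

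Hiding the cost class is not essential.

**Proposition 3 (Unknown dynamics).** *The conclusion of Theorem 1, without the bound on $m$, also holds in the following model. The learner knows $\mathcal S,\mathcal A,\nu_0,\gamma,\Phi,\mathcal W$ and the expert's total cost for every $w\in\mathcal W$, but does not know $P$. It specifies each center by a policy and receives an exact maximizer $(w,\theta)$ of $\mathcal G$, with ties broken by the oracle.*

We now turn to the upper bound.

**Theorem 2.** *Let $\tau\le10^{-12}$ and $K\ge\lfloor\tau^{-2/3}\rfloor$. Algorithm 1 is a $(K,\tau)$-method, and on every instance*
$$f(\hat x)-\zeta^\star\le\frac{2\cdot10^5\,L}{\tau^{1/3}K}.$$

**Corollary 1 (Optimal rate).** *Let $K\ge2$, $12\log K\le L\le K$ and $\tau>0$. Over all instances with given $|\mathcal A|$ and $\gamma$, the minimax expected error of $(K,\tau)$-methods is $\Theta(\mathcal R(K,\tau))$, with absolute constants.*

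Up to constants in the thresholds, there are three regimes.

| Effective step | Optimal error | Attained by |
|---|---|---|
| $\tau\ge1$ | $L/(\tau K)$ | P²IL |
| $(L/K)^{3/2}\le\tau\le1$ | $L/(\tau^{1/3}K)$ | Algorithm 1 |
| $\tau\le(L/K)^{3/2}$ | $\sqrt{L/K}$ | mirror descent |

The choice $\eta=\alpha=1$ in [1, Corollary 1] has $\tau\in[2/3,1)$, so its outer rate cannot be improved. For small steps, P²IL itself is suboptimal: its error can be of order $\min\{1,L/(\tau K)\}$ (Remark 1).

## 5 Discussion and Outlook

For proximal point imitation learning with bounded costs, acceleration improves the dependence on the step size by a cube root. It does not improve the exponent of $K$.

Our bounds count exact calls to (1), and they do not restrict algorithms that solve other subproblems. The hard instances use a general polytope $\mathcal W$, so the Euclidean ball and the simplex of weights may admit faster rates. Algorithm 1 uses the transitions, and we have not analyzed it with an inexact critic. It remains open whether the $\varepsilon^{-4/3}$ call complexity can be attained model-free with the biased empirical objective.

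## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Part (a) follows from the log-sum inequality and $\pi_x\le1$.

Since $\Pr(T\ge i)=\gamma^i$, the chain rule gives $D(\mathbb P_x\|\mathbb P_y)=\mathcal H(x\|y)$. Part (b) then follows from the Hellinger, Pinsker and data processing inequalities.

For (c), the distribution $\pi_{\mu_\pi}(\cdot|s)$ is the discounted average of the action distributions of $\pi$ over histories ending in $s$. Apply the chain rule and the convexity of $D$.

For (d), the soft Bellman equation provides a function $V$ and a positive policy $\pi_v$ such that
$$\frac\beta{1-\gamma}\log\frac{\pi_v(a|s)}{\pi_y(a|s)}=V(s)-g(s,a)-\gamma(PV)(s,a).$$
Summing against $x\in\mathfrak F$ gives $\psi(x)-\beta\mathcal H(x\|v)=(1-\gamma)\langle\nu_0,V\rangle$, which does not depend on $x$. ∎

**Proof of Proposition 2.** Let $Q=(1-\gamma)c+\gamma PV$ and $V(s)=\sum_a\pi_y(a|s)Q(s,a)$ be the normalized values of $\pi_y$. Both lie in $[0,1]$. Along a trajectory, write $Q_i=Q(s_i,a_i)$, $V_i=V(s_i)$ and $C=c(s_T,a_T)$.

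Let $S$ be the first $i\le T$ with $|\sum_{j\le i}(Q_j-V_j)|>1$, and let $S=\infty$ if there is none. Define
$$X_i=\sum_{j\le\min(i,S)}(Q_j-V_j),\qquad X=X_T,\qquad Z=X+\mathbf 1\{S\le T\}(C-Q_S),$$
and set $\sigma^2=\mathbb E_yX^2$. Then $|X|\le2$ and $|Z|\le3$. Also $|Z|\le2|X|$, because $|X|>1$ whenever $S\le T$.

Put $N_i=V_{i+1}-Q_i$ for $i<T$, and $N_T=C-Q_T$. Telescoping gives
$$C-Z=V_0+\sum_{i\le T,\ i<S}N_i .$$
Given $T\ge i$ and the history through $a_i$, the variable $N_i$ has mean zero under *every* policy. Since $\mathbb ET<\infty$ and $\mathbb EV_0=\langle c,y\rangle$, we obtain
$$\mathbb E_\pi Z=\langle c,\mu_\pi-y\rangle\qquad\text{for every policy }\pi. \tag{2}$$

(a) Let $X_{-1}=0$. Up to and including time $S$, choose $a_i$ with probability
$$\pi_y(a_i|s_i)\,\frac{1+\lambda X_i}{1+\lambda X_{i-1}},$$
and follow $\pi_y$ afterwards. The denominators are at least $1/2$ and the numerators are nonnegative. The probabilities sum to one because $Q-V$ has mean zero under $\pi_y$.

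This policy has trajectory law $(1+\lambda X)\mathbb P_y$. Its $\chi^2$-divergence from $\mathbb P_y$ is $\lambda^2\sigma^2$, so its occupancy measure $x$ satisfies $\mathcal H(x\|y)\le\lambda^2\sigma^2$ by Proposition 1(c). Under $\pi_y$, the variable $C-Q_S$ has mean zero given the history through time $S$. Hence $\mathbb E_yXZ=\sigma^2$, and (2) gives
$$\langle c,x-y\rangle=\mathbb E_y(1+\lambda X)Z=\lambda\sigma^2 .$$

(b) By (2) and Cauchy–Schwarz,
$$|\langle c,u-v\rangle|\le d(u,v)\,\big\|Z(\sqrt{\mathbb P_u}+\sqrt{\mathbb P_v})\big\|_2 .$$
Write the sum of roots as $2\sqrt{\mathbb P_y}+2(\sqrt{\mathbb P_v}-\sqrt{\mathbb P_y})+(\sqrt{\mathbb P_u}-\sqrt{\mathbb P_v})$. Use $|Z|\le2|X|$ on the first term and $|Z|\le3$ on the other two. ∎

## B Proof of Theorem 1

### B.1 The instance

The hypotheses imply $K\ge46$ and $L>45$. Set
$$r_*=\max\big\{1,\min\{\tau^{-1/3},\sqrt{K/L}\}\big\},\qquad r=2\lfloor r_*\rfloor,\qquad\kappa=\frac1r,\qquad b=\frac1{2\max\{1,\tau\}},$$
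$$\ell=\lfloor L/24\rfloor,\qquad J=\ell r^2,\qquad I=\lfloor4K/J\rfloor+1,\qquad M=IJ,\qquad\delta=\frac{\kappa}{32IM}.$$
Since $r_*\le r\le2r_*$, we have
$$\ell\ge\frac L{48},\qquad J\le K,\qquad4K<M\le5K,\qquad\frac{b\tau}4\le\kappa^3,\qquad\frac1\delta\le800K^2. \tag{3}$$

**The MDP.** Take $N$ complete $|\mathcal A|$-ary trees of depth $h=\lfloor1/(1-\gamma)\rfloor$, where $N$ is fixed below. The initial state is a uniformly random root. Actions select children, and leaves are absorbing. Each internal state-action pair has its own indicator feature. Each leaf has one indicator feature shared by all its actions. This is a linear MDP, and
$$m\le3Ne^L,\qquad\gamma^h\ge\tfrac14,\qquad|\mathcal A|^h\ge e^{2L/3}.$$
For a function $g$ on leaves, let $\langle g\rangle_x$ be its expected value at the leaf reached by $\pi_x$. This is an average of $N$ terms, one for each tree.

**The costs.** Split $\{1,\dots,M\}$ into $I$ consecutive blocks of length $J$. Every leaf receives an independent label $(\chi_j,\xi_j)_{j\le M}$, generated as follows.

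- The $\xi_j$ are independent uniform signs, independent of $\chi$.
- At the first index of a block, $\chi_j$ is a fresh Bernoulli$(\delta)$ variable.
- At every other index, $\chi_j$ is $\chi_{j-1}$ times a fresh Bernoulli$(1-\kappa^2)$ variable.

The exception is one fixed *null leaf* in each tree, which has $\chi\equiv0$. On leaves, define
$$g_j=\chi_j(\kappa-\xi_j),\qquad\omega_j=1-\frac j{2M},\qquad w_j=\frac12+\frac b4\,\omega_jg_j ,$$
and set $w_j=0$ on internal features. Since $|g_j|\le2$, the polytope $\mathcal W=\operatorname{conv}\{w_1,\dots,w_M\}$ lies in $[0,1]^m$.

**The expert.** A leaf is *good* for a block if $\chi_j=1$ throughout the block and its signs in the block sum to $2\kappa J$. For each tree, draw a block uniformly and independently. The expert moves to the first leaf that is good for that block, or to the null leaf if there is none. With $o_j=-\langle g_j\rangle_{\mu_E}$, we have
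$$f(x)=\frac{\gamma^hb}4\max_{j\le M}F_j(x),\qquad F_j(x)=\omega_j\big(o_j+\langle g_j\rangle_x\big). \tag{4}$$

**The oracle.** Write $w=\sum_jq_jw_j$ in (1), with $q$ in the simplex $\Delta_M$. The oracle uses the optimal $q$ of least Euclidean norm.

### B.2 Auxiliary results

Throughout, put $\epsilon_N=\exp(-N\delta^2/32)$.

**Lemma 1 (Expert offsets).** *There is a deterministic number $o_*\ge\kappa/(2I)=16M\delta$ such that, with probability at least $1-2M\epsilon_N$,*
$$|o_j-o_*|\le2\delta\qquad\text{for all }j. \tag{5}$$

*Proof.* A good leaf has $J/2+\ell r$ positive signs in the block. This is an integer at most $J$, since $r\ge2$ is even. By the method of types, the signs have this count with probability at least $e^{-4\kappa^2J}/(J+1)$. Also $(1-\kappa^2)^J\ge e^{-2\ell}$. So a non-null leaf is good with probability at least $\delta e^{-6\ell}/(J+1)$. The reciprocal of this bound is at most
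$$64rM^2e^{L/4}\le1600K^{5/2}e^{L/4}\le\tfrac12K^5e^{L/4}\le\tfrac12e^{2L/3}\le|\mathcal A|^h-1 .$$
A tree therefore has a good leaf for a given block with some probability $P_0\ge1-1/e$. Set $o_*=\kappa P_0/I$.

Condition on the drawn block and on the existence of a good leaf. For $j$ in that block, exchangeability shows that $\xi_j$ has mean $2\kappa$ at the expert's leaf, so $g_j$ has mean $-\kappa$. For other $j$, independence of the blocks shows that $g_j$ has mean in $[0,\kappa\delta]$. Thus $\mathbb Eo_j\in[o_*-\delta,o_*]$. Hoeffding's inequality over the trees proves the claim. ∎

**Lemma 2 (Sensitivity).** *Fix a call with center $y$ and effective step $t$. For a cost $w$ supported on leaves, $\langle c_w,x\rangle+\Omega(x\|y)$ has a unique minimizer. Its leaf probabilities in a tree depend only on the call and on the costs in that tree. They are unchanged if a constant is added to all leaf costs. Moreover:*

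*(a) Raising the cost of one leaf by $\Delta\ge0$ multiplies its probability by a factor in $[e^{-t\Delta},1]$.*

*(b) Changing every leaf cost by at most $\Delta$ changes every log-probability by at most $2t\Delta$.*

*Proof.* Let $D_i$ be the expected relative entropy between $\pi_x$ and $\pi_y$ at the node of depth $i$ reached by $\pi_x$. The chain rule gives
$$D(\Phi^\top x\|\Phi^\top y)=\sum_{i<h}(1-\gamma)\gamma^i\sum_{j\le i}D_j+\gamma^h\sum_{j<h}D_j=\sum_{j<h}\gamma^jD_j .$$
The minimizer copies $\pi_y$ at leaves, and then $H(x\|y)=(1-\gamma)\sum_{j<h}\gamma^jD_j$. After division by $\gamma^h$, the objective is
$$\langle w\rangle_x+\sum_{i<h}\frac{D_i}{\lambda_i},\qquad\lambda_i=t\gamma^{h-i}.$$

Backward induction solves this problem in each tree. Set $V=w$ at leaves, and at depth $i$ set
$$V(s)=-\frac1{\lambda_i}\log\sum_a\pi_y(a|s)e^{-\lambda_iV(\mathrm{child}(s,a))}.$$
For a root-to-leaf path $s_0,\dots,s_h$, and with $\lambda_{-1}=0$, the minimizer satisfies
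$$\log\frac{\Pr_x(s_h)}{\Pr_y(s_h)}=\sum_{i<h}\lambda_i\big(V(s_i)-V(s_{i+1})\big)=\sum_{i<h}(\lambda_i-\lambda_{i-1})\big(V(s_i)-w(s_h)\big).$$
The last coefficients are nonnegative and sum to at most $t$. Each $V(s_i)$ is monotone in the leaf costs and commutes with adding a constant. All claims follow. ∎

Suppose that the label coordinates with index at most $k$ have been exposed at all leaves, and that a call with effective step $t\le K\tau$ is made. Put $n=\lceil t/\tau\rceil$. Let $k'$ be the first multiple of $J$ in $[k+n,k+2n]$ if there is one, and let $k'=k+2n$ otherwise. The *truncated call* is (1) with the maximum in (4) restricted to $j\le k'$, using the same tie-breaking rule.

**Lemma 3 (One call exposes few costs).** *Fix a deterministic vector $o$ satisfying (5), and use it in (4). Condition on the label coordinates up to $k$, and fix a call with $t\le K\tau$ and $k'<M$. The full and truncated calls have the same answer, except with probability at most*
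$$M^2(1+4KM/\delta)^M\epsilon_N.$$

*Proof.* For $q\in[0,1]^{k'}$, let $x^q$ be the minimizer in Lemma 2 for the leaf cost $\frac b4\sum_{i\le k'}q_i\omega_ig_i$. Fix $q$ and indices $i,j$ such that
$$k'-n<i\le k'<j,\qquad q_i\le1/n. \tag{6}$$
Note that $i>k$. All expectations below are conditional on the exposed coordinates.

*The $i$th cost stays large.* Condition on all labels except the sign $\xi_i$ at one leaf. Let $P_+$ and $P_-$ be the probabilities of that leaf under $x^q$ for the two signs. Flipping the sign from $+$ to $-$ raises the cost by at most $bq_i/2$. Since $tq_i\le\tau$, Lemma 2(a) and (3) give
$$\frac{P_+-P_-}{P_++P_-}\le\tanh(b\tau/4)\le\kappa^3 .$$
Summing over leaves yields $\mathbb E\langle\chi_i\xi_i\rangle_{x^q}\le\kappa^3\,\mathbb E\langle\chi_i\rangle_{x^q}$.

Set $U=0$ if $J$ divides $k'$, and $U=(\kappa-\kappa^3)\,\mathbb E\langle\chi_{k'}\rangle_{x^q}$ otherwise. In the second case $i$ and $k'$ lie in the same block, so $\chi_i\ge\chi_{k'}$. In both cases,
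$$\mathbb E\langle g_i\rangle_{x^q}\ge(\kappa-\kappa^3)\,\mathbb E\langle\chi_i\rangle_{x^q}\ge U\ge0 .$$

*The $j$th cost stays small.* The point $x^q$ depends only on coordinates up to $k'$. Given these, the mean of $g_j$ is at most $\kappa(1-\kappa^2)\chi_{k'}$ if $j$ lies in the block of $k'$. It is at most $\kappa\delta$ if $j$ lies in a later block. Hence $\mathbb E\langle g_j\rangle_{x^q}\le U+\delta$.

*Uniformity in $q$.* Since $\omega_j\le\omega_i\le1$, the variable
$$Y_{ij}(q)=\langle\omega_jg_j-\omega_ig_i\rangle_{x^q}$$
has mean at most $\delta$. It averages $N$ independent variables in $[-4,4]$, so it exceeds $2\delta$ with probability at most $\epsilon_N$. Take a union bound over all triples satisfying (6) for which $q$ lies on the grid of mesh $\delta/(4KM)$. This gives the failure probability in the statement.

Rounding an arbitrary $q$ down to the grid preserves (6) and changes each leaf cost by at most $b\delta/(8K)$. We have $tb\le K/2$, so by Lemma 2(b) the log-probabilities change by at most $\delta/8$. Thus $Y_{ij}$ changes by at most $4(e^{\delta/8}-1)\le\delta$. Outside the failure event, $Y_{ij}(q)\le3\delta$ for every triple satisfying (6).

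*Conclusion.* Let $q\in\Delta_{k'}$ be optimal for the truncated call, whose primal solution is then $x^q$. Among the last $n$ indices, some $i$ has $q_i\le1/n$. For every $j>k'$, condition (5) gives
$$F_i(x^q)-F_j(x^q)\ge\frac{o_*}{2M}-4\delta-Y_{ij}(q)\ge8\delta-4\delta-3\delta>0 .$$
The full objective dominates the truncated one and agrees with it at $x^q$. So $x^q$ also solves the full call, with the same value. Every optimal weight vector of the full call is supported on the indices maximizing $F_j(x^q)$, and these are all at most $k'$. The two sets of optimal weights therefore coincide. ∎

### B.3 Completing the proof

We may assume that the method obeys its budget on every transcript, by stopping it when necessary. Fix its random seed. Also fix an advice string and a vector $o$ satisfying (5).

Simulate the method with this string and this $o$, answering every call by its truncated version. Start with $k=0$. At each call, expose the coordinates up to $k'$ and replace $k$ by $k'$. The transcript depends only on the exposed coordinates, so Lemma 3 applies conditionally at each call. The total number of exposed coordinates is at most
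$$\sum_{\text{calls}}2\lceil t/\tau\rceil\le4K<M .$$

The output $\hat x$ is determined before any sign $\xi_M$ is exposed. Hence $\langle g_M\rangle_{\hat x}$ has nonnegative conditional mean, and it is at least $-\delta$ except with probability $\epsilon_N$.

The actual advice and offsets depend on the labels, so we take a union bound over their possible values. Each actual $o_j$ is a multiple of $1/(rN)$ in $[-2,2]$. Including Lemma 1, the total failure probability is at most
$$\Big[2M+2^B(4rN+1)^M\big(KM^2(1+4KM/\delta)^M+1\big)\Big]\epsilon_N .$$
By (3), this is at most $0.01$ for $N=\lceil C_0K^4(B+K\log K)\rceil$, where $C_0$ is a large absolute constant. This choice gives the stated bound on $\log m$.

Outside the failure event, consider the simulation that uses the actual advice and offsets. By induction over the calls, it coincides with the actual run. Therefore
$$F_M(\hat x)\ge\frac{o_*-3\delta}2\ge\frac\kappa{8I}.$$
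Using (3), (4) and $I\le5K/(\ell r^2)$, we obtain
$$f(\hat x)\ge\frac{b\kappa}{128I}\ge\frac{b\ell r}{640K}\ge\frac{Lr_*}{61440\,K\max\{1,\tau\}}=\frac{\mathcal R(K,\tau)}{61440}.$$
For every seed, this holds with probability at least $0.99$ over the instance. By averaging, some fixed instance satisfies it with probability at least $0.99$ over the seed. ∎

**Remark 1 (P²IL with small steps).** Take one tree and a single cost, equal to $0$ at the expert's leaf and to $\Delta=\min\{1,L/(3\tau K)\}$ at the other leaves. By Lemma 2(a), each P²IL update with effective step $\tau$ multiplies the probability of the expert's leaf by at most $e^{\tau\Delta}$. From the uniform policy, this probability stays at most $e^{-L/3}$ for $K$ updates. Every mixture of these iterates has error at least $(1-e^{-L/3})\Delta/4$.

## C Proof of Proposition 3

Replace each leaf $s$ by absorbing states $(s,\Lambda)$, one for every possible label $\Lambda$, each with its own feature. The edge into $s$ now leads to the copy carrying the actual label of $s$. Define $w_j(s,\Lambda)$ by the same formula as before, evaluated at $\Lambda$. The states, features and cost class are now deterministic, while the transitions depend on the labels.

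Deleting the unreachable states recovers the instance of Appendix B, and unreachable features do not enter $\mathcal G$. Given a call, the oracle chooses $q$ as before. It chooses a maximizer $\theta$ of $\mathcal G(w,\cdot)$ on the original trees, by a fixed rule depending only on the call and the leaf costs. It then copies $\theta(s)$ to every $(s,\Lambda)$. The pair $(\sum_jq_jw_j,\theta)$ maximizes $\mathcal G$ exactly in the new instance.

For a truncated call, this answer is determined by the call, $o$ and the label coordinates up to $k'$. The expert's total costs are determined by $o$, which is fixed in the simulation. The argument of Section B.3 therefore applies unchanged. ∎

## D Proof of Theorem 2

Each call of Algorithm 1 has effective step $\tau/2$, so the algorithm is a $(K,\tau)$-method. Each center is interior, since it gives positive weight to the interior point $v_{k-1}$.

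Fix an epoch with anchor $z$, and let $R=\mathcal H(\cdot\|z)$. For a call at $y$ returning $(p,w)$, put
$$c=\Phi w,\qquad\Gamma=\langle c,y-p\rangle .$$
By Proposition 1(b), the chosen step sizes give $\mathcal H/\tau\le\Omega\le2\mathcal H/\tau$.

**Lemma 4 (Momentum step).** *We have $d(p,y)^2\le\tau\Gamma$. Moreover, for $0<a\le1/6$, $u\in\mathfrak F$ and interior $v$,*
$$a\langle c,v-u\rangle\le\mathcal H(u\|v)+a^2\Big(\frac{128\Gamma}\tau+72R(v)+72R(y)\Big).$$

*Proof.* The point $p$ minimizes $\langle c,\cdot\rangle+\Omega(\cdot\|y)$. Comparing it with $y$ gives $\Gamma\ge\Omega(p\|y)\ge d(p,y)^2/\tau$.

Let $\sigma=\sigma_c(y)$. Comparing $p$ with the point of Proposition 2(a) for $\lambda=-\tau/4$ gives
$$\Gamma\ge\frac{\tau\sigma^2}4-\frac2\tau\cdot\frac{\tau^2\sigma^2}{16}=\frac{\tau\sigma^2}8 .$$
By Proposition 2(b), $\mathcal H\ge d^2$ and $3a\le1/2$,
$$a\langle c,v-u\rangle-\mathcal H(u\|v)\le a\,d(u,v)\big(4\sigma+6d(v,y)\big)-\tfrac12d(u,v)^2\le a^2\big(16\sigma^2+36d(v,y)^2\big).$$
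Finally, $d(v,y)^2\le2R(v)+2R(y)$ by the triangle inequality through $z$. ∎

**Lemma 5 (Correction step).** *Let $0\le\rho\le1$, and let $x^+$ minimize $\mathrm{TV}(\cdot,p)+\rho R$ over $\mathfrak F$. Then*
$$f(x^+)+\rho R(x^+)\le f(p)+\frac\Gamma2+(\rho+9032\tau)R(y).$$

*Proof.* We have $f(x^+)\le f(p)+\mathrm{TV}(x^+,p)$, and $\mathrm{TV}(x,p)=\max_g\langle g,p-x\rangle$ over $g\in[0,1]^{\mathcal S\times\mathcal A}$. By the minimax theorem, it suffices to find for each such $g$ a point $x\in\mathfrak F$ with
$$\langle g,p-x\rangle+\rho R(x)\le\frac\Gamma2+(\rho+9032\tau)R(y). \tag{7}$$

Let $\sigma=\sigma_g(z)$, $d_0=d(y,z)$ and $d_1=d(p,y)$. Apply Proposition 2(b) with base point $z$. Since $d_1^2\le\tau\Gamma$ and $\tau\le1/12$,
$$\langle g,p-y\rangle\le\frac{d_1^2}{4\tau}+\tau(4\sigma+6d_0)^2+3d_1^2\le\frac\Gamma2+32\tau\sigma^2+72\tau d_0^2 . \tag{8}$$
The same proposition gives
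$$|\langle g,y-z\rangle|\le d_0(4\sigma+3d_0)\le\frac{\sigma^2}8+35d_0^2 .$$

By Proposition 2(a), some $u\in\mathfrak F$ has $\langle g,u-z\rangle=\sigma^2/2$ and $R(u)\le\sigma^2/4$. Set $x=(1-\vartheta)y+\vartheta u$ with $\vartheta=256\tau\le1$. By the convexity of $R$,
$$\langle g,y-x\rangle+\rho R(x)\le\rho R(y)-\vartheta\Big(\frac{\sigma^2}8-35d_0^2\Big).$$
Adding (8) cancels the terms in $\sigma^2$. Since $d_0^2\le R(y)$ and $72+35\cdot256=9032$, we obtain (7). ∎

**Proof of Theorem 2.** For $1\le k\le n$, the parameters satisfy
$$\rho_0\le1,\qquad a_k\le\tfrac16,\qquad a_k^2\le\frac{\tau A_k}{256},\qquad\tau A_k\le\rho_0a_k .$$
Let $f_k(x)=\langle c_k,x-\mu_E\rangle$ and $\Gamma_k=\langle c_k,y_k-p_k\rangle$. Then $f_k\le f$, and the saddle point property gives $f(p_k)=f_k(y_k)-\Gamma_k$.

Define $E_k=A_k\big(f(x_k)+\rho_kR(x_k)\big)$, so that $E_0=0$. Lemma 5 and the definition of $y_k$ give
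$$E_k\le A_{k-1}f(x_{k-1})+a_kf_k(v_{k-1})-\tfrac12A_k\Gamma_k+(\rho_k+9032\tau)A_kR(y_k).$$
Lemma 4 gives
$$a_kf_k(v_{k-1})\le a_kf_k(v_k)+\mathcal H(v_k\|v_{k-1})+\tfrac12A_k\Gamma_k+\tau A_k\big(R(v_{k-1})+R(y_k)\big).$$
Now use $\rho_k+9033\tau\le\rho_{k-1}$ and $A_kR(y_k)\le A_{k-1}R(x_{k-1})+a_kR(v_{k-1})$. We get
$$E_k-E_{k-1}\le a_kf_k(v_k)+\mathcal H(v_k\|v_{k-1})+2\rho_0a_kR(v_{k-1}). \tag{9}$$

Let $\beta_k=1+2\rho_0A_{k+1}$ and $\psi_k=\sum_{j\le k}a_jf_j+\beta_kR$. The minimizer of $\psi_k$ is $v_k$, and $\psi_0(v_0)=0$. By Proposition 1(d),
$$\psi_k(v_k)-\psi_{k-1}(v_{k-1})\ge a_kf_k(v_k)+\mathcal H(v_k\|v_{k-1})+2\rho_0a_{k+1}R(v_k). \tag{10}$$
Sum (9) and (10) over $k$. Since $R(v_0)=0$, it follows that $A_nf(x_n)=E_n\le\psi_n(v_n)$.

Let $x^\star$ minimize $f$. Applying Proposition 1(d) once more, together with $f_j\le f$, yields
$$f(x_n)-\zeta^\star\le\frac{\beta_n}{A_n}\Big(\mathcal H(x^\star\|z)-\mathcal H(x^\star\|v_n)\Big).$$
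The next anchor is $v_n$, so these differences telescope over the epochs to at most $L$. There are at least $K/(2n)$ epochs. Also $A_n\ge\tau n^2/1024$ and $A_{n+1}\le3A_n$. By the convexity of $f$,
$$f(\hat x)-\zeta^\star\le\frac{2nL}K\Big(\frac{1024}{\tau n^2}+6\cdot10^4\,\tau n\Big)\le\frac{2\cdot10^5\,L}{\tau^{1/3}K},$$
where the last step uses $\frac12\tau^{-2/3}\le n\le\tau^{-2/3}$. ∎

### D.1 Proof of Corollary 1

The lower bound follows from Theorem 1, because $\zeta^\star\le0$ and errors are nonnegative. For the upper bound we attain each of the three terms, always with $\eta=\tau$ and $\alpha=(1-\gamma)\tau$.

*The term $L/(\tau K)$.* The exact proximal point method has averaged error at most $\Omega(x^\star\|x_{\rm unif})/K$; see [15], or [1, Theorem 3] with zero errors. By Proposition 1, this is at most $2L/(\tau K)$.

*The term $\sqrt{L/K}$.* Start from $v_0=x_{\rm unif}$. Call the oracle at $v_{k-1}$, and let $v_k$ minimize $a\langle c_k,\cdot\rangle+\mathcal H(\cdot\|v_{k-1})$. Then $f(p_k)=f_k(p_k)\le f_k(v_{k-1})$. Proposition 1(b) and (d) give
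$$a\big(f(p_k)-\zeta^\star\big)\le a\langle c_k,v_{k-1}-x^\star\rangle\le\frac{a^2}8+\mathcal H(x^\star\|v_{k-1})-\mathcal H(x^\star\|v_k).$$
For $a=\sqrt{8L/K}$, the average of the $p_k$ has error at most $\sqrt{L/(2K)}$.

*The term $L/(\tau^{1/3}K)$.* Theorem 2 applies unless $\tau>10^{-12}$ or $K<\tau^{-2/3}$. In the first case, the proximal point bound is already $O(L/(\tau^{1/3}K))$. In the second case, $\sqrt{L/K}\le L/(\tau^{1/3}K)$, because $L\ge1$. ∎
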